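\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,bbm,booktabs,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbbm 1}
\newcommand{\Fq}{\mathbb F_q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf R-MinHash: The Price of Reducing Two Permutations to One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Circulant MinHash (C-MinHash) estimates the Jaccard similarity of $D$-dimensional binary vectors with two random permutations. The first shuffles the data, and the second is re-used through $K$ cyclic shifts. Its variance is below that of classical MinHash on every data pair with $0<J<1$. In this paper, we ask how much of this survives if the first permutation is dropped and the shifts are replaced by the best possible $K$ \textbf{fixed re-indexings}. We prove that uniform superiority is then impossible whenever $D>K^2$. For sparse data we find the exact price: the optimal worst-case ratio to the MinHash variance tends to $1+\frac{K-1}{2K-3}\approx\frac32$, whereas cyclic shifts give $K$. If $b$ random bits may be spent on choosing the re-indexings, the limit is exactly $1+2^{-b}\frac{K-1}{2K-3}$. For arbitrary data and large $K$, no fixed choice does better than $2.9$ as $D\to\infty$, and explicit M\"obius maps taken from Ramanujan graphs achieve $4$. Finally, some condition on $K$ is necessary for a lower bound. When $K=D$, we construct Latin squares for which one random permutation beats MinHash on every pair.
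\end{abstract}

\section{Introduction}

Let $\bm v,\bm w\in\{0,1\}^D$. Write $a$ for the number of coordinates where both vectors are non-zero, and $f$ for the number where at least one is. Their Jaccard similarity is
\[
J(\bm v,\bm w)=a/f.
\]
Minwise hashing (MinHash) \citep{Broder,BCFM} draws $K$ independent uniform permutations $\pi_1,\dots,\pi_K$ of $[D]$ and stores $h_k(\bm v)=\min_{i:v_i\ne0}\pi_k(i)$. The fraction of collisions,
\begin{equation}\label{eq:est}
\hat J=\frac1K\sum_{k=1}^K\one\{h_k(\bm v)=h_k(\bm w)\},
\end{equation}
has mean $J$ and variance $J(1-J)/K$. Throughout, we assume $K\ge2$ and $0<J<1$.

\subsection{A Review of Circulant MinHash (C-MinHash)}

\citet{LLa} replaced the $K$ permutations by two. Their C-MinHash-$(\sigma,\pi)$ uses $\pi_k(i)=\pi(\sigma(i)-k)$, with indices modulo $D$. They proved \emph{uniform superiority}: for $K\le D$, its variance is below that of MinHash on every pair. They also analyzed C-MinHash-$(0,\pi)$, which omits the initial permutation $\sigma$. Its variance depends on where the non-zeros are located. It did poorly on image data, and they recommended keeping $\sigma$.

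Later work retained an initial shuffle. \citet{LLb} set $\sigma=\pi$, at the cost of a small bias. \citet{LLc} reported experiments in which $\sigma$ is replaced by a 2-universal hash function. \citet{KHW} simplified the covariance calculation and gave closed-form approximations to the variance of C-MinHash-$(\sigma,\pi)$. These works do not say whether C-MinHash-$(0,\pi)$ fails because it lacks $\sigma$ or because cyclic shifts are a poor way to re-use $\pi$. We know of no earlier lower bound for general ways of re-using $\pi$ through fixed maps.

\subsection{From 2 Permutations to 1 Permutation}

We study \textbf{R-MinHash} (re-indexed MinHash), which uses $\pi_k=\pi\circ g_k$ for arbitrary bijections $g_1,\dots,g_K$ of $[D]$. These are either fixed or drawn, independently of $\pi$, from a list of $m$ tuples. We measure a scheme by the largest ratio of its variance to that of MinHash. Table~\ref{tab} summarizes our results for fixed re-indexings. Most of the loss of C-MinHash-$(0,\pi)$ is due to the shifts, but a constant factor is unavoidable. Our main result determines this factor on sparse data for every $K$ and $m$. It shows that each random bit spent on the re-indexings halves the excess variance.

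\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Regime & Cyclic shifts & Lower bound & Construction\\
\midrule
Sparse data, $D\to\infty$ & $K$ & $1+\frac{K-1}{2K-3}$ & $1+\frac{K-1}{2K-3}$\\[3pt]
All data, $D\to\infty$ & $K$ & $2.909-O(1/K)$ & $4-4/K$\\[3pt]
All data, $K=D$ & $\Omega(K)$ & & $7/8+o(1)$\\
\bottomrule
\end{tabular}
\caption{Worst-case variance ratio to MinHash with one random permutation and fixed re-indexings. The last two constructions place arithmetic conditions on $K$ and $D$.}\label{tab}
\end{table}

The lower bounds concern the estimator \eqref{eq:est} and hashes of the form $\pi\circ g_k$. They do not cover methods that read $\pi$ twice \citep{LLb}, or that process the random values after reading them, such as one permutation hashing \citep{LOZ} and SuperMinHash \citep{Ertl}. The idea of re-using a random table through an expander goes back to \citet{Siegel}, whose goal was high independence. Other borrowed tools are credited where they are used.

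\medskip
\noindent\textbf{Roadmap:} Section~\ref{sec:model} defines R-MinHash and rules out uniform superiority for $D>mK^2$. Section~\ref{sec:sparse} gives the exact result for sparse data. Section~\ref{sec:dense} treats arbitrary data, and Section~\ref{sec:latin} treats $K=D$. The proofs are in the Appendix.

\section{R-MinHash: One Permutation with Arbitrary Re-indexings}\label{sec:model}

\begin{algorithm}[h]
\textbf{Input:} Binary vector $\bm v\in\{0,1\}^D$; fixed tuples $(g^j_1,\dots,g^j_K)$, $j\in[m]$, of bijections of $[D]$

\textbf{Shared randomness:} A uniform permutation $\pi$ of $[D]$ and an independent uniform $j\in[m]$

\textbf{Output:} Hash values $h_1(\bm v),\dots,h_K(\bm v)$

\smallskip
For $k=1$ to $K$

\hspace{0.2in}$h_k(\bm v)\leftarrow\min_{i:v_i\neq0}\pi(g^j_k(i))$

End For
\caption{R-MinHash}\label{alg}
\end{algorithm}

We call the list of tuples in Algorithm~\ref{alg} a \emph{scheme}. C-MinHash-$(0,\pi)$ is a scheme with $m=1$, C-MinHash-$(\sigma,\pi)$ is one with $m=D!$, and MinHash is one with $m=(D!)^K$. Each $\pi\circ g^j_k$ is uniform, so \eqref{eq:est} is unbiased even conditionally on $j$. Its variance is therefore the average of the $m$ conditional variances.

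\begin{definition}
The \textbf{variance ratio} of a scheme on a pair is
\[
R(\bm v,\bm w)=\frac{Var[\hat J]}{J(1-J)/K}.
\]
Let $R^*(D,K,F,m)$ be the minimum, over schemes with $m$ tuples, of the largest variance ratio on pairs with $f\le F$.
\end{definition}

Let $U$ and $I$ be the union and the intersection of the two supports, and let $X=U\setminus I$. Put $u=\one_I-J\one_U$. This vector sums to zero and has $\|u\|^2=fJ(1-J)$. A bijection $g$ acts on vectors by $(gu)(g(i))=u(i)$. For cyclic shifts, the next statement is a rearrangement of Lemma~2.1 of \citet{LLa}.

\begin{lemma}\label{lem:cov}
The collision indicators under $\pi\circ g$ and $\pi\circ g'$ have covariance $\ip{gu}{g'u}/|gU\cup g'U|$. Hence a single tuple has
\begin{equation}\label{eq:R}
R=1+\frac1K\sum_{s\ne t}\frac{\rho_{st}}{2-\mu_{st}},\qquad
\rho_{st}=\frac{\ip{g_su}{g_tu}}{\|u\|^2},\qquad \mu_{st}=\frac{|g_sU\cap g_tU|}{f}.
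\end{equation}
\end{lemma}

Two examples show how badly shifts behave. First take $g_k(i)=i-k$, and let $I$ and $X$ be intervals of length $a\ge K$ separated by gaps of length at least $K$. Then $\rho_{st}=\mu_{st}=1-|s-t|/a$, so
\begin{equation}\label{eq:shift}
R\ge K(1-2K/a).
\end{equation}
No scheme can exceed $R=K$. Second, let $3$ divide $D$, and let $I$ and $X$ be two residue classes modulo $3$. Incongruent shifts have $\rho=-1/2$ and $\mu=1/2$. If a fraction $w_r$ of the shifts is congruent to $r$, then $Var[\hat J]=\frac13\sum_rw_r^2-\frac1{12}\ge\frac1{36}$. This holds however many shifts are used and however they are chosen.

Better re-indexings avoid these examples. However, none of them recovers the guarantee of C-MinHash-$(\sigma,\pi)$ unless $K$ or $m$ is large.

\begin{theorem}[No Uniform Superiority]\label{thm:no}
If $D>mK^2$, then every scheme has a pair with
\[
R\ge1+\Big(1-\frac1K\Big)\Big(\frac1m-\frac{K^2}D\Big)>1.
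\]
\end{theorem}

Thus any substitute for $\sigma$ that preserves uniform superiority needs at least $\log_2(D/K^2)$ random bits.

\section{Sparse Data: The Exact Price of the Initial Permutation}\label{sec:sparse}

By \eqref{eq:R}, excess variance arises when different hashes read the same entry of $\pi$. Good schemes limit such overlaps for all small sets.

\begin{definition}\label{def:exp}
Let $\eta\ge0$. A scheme is \textbf{$(F,\eta)$-expanding} if
\begin{align}
\sum_{j=1}^m\Big(K|A|-\Big|\bigcup_kg^j_kA\Big|\Big)&\le(1+\eta)|A|&&\text{for all }A\subseteq[D],\ |A|\le F,\label{eq:left}\\
K|Y|-|N(Y)|&\le(1+\eta)|Y|&&\text{for all }Y\subseteq[m]\times[D],\ |Y|\le2F,\label{eq:right}
\end{align}
where $N(Y)=\{(g_k^j)^{-1}(y):(j,y)\in Y,\ k\in[K]\}$.
\end{definition}

\begin{lemma}[Expansion Controls Variance]\label{lem:exp}
On every pair with $f\le F$, an $(F,\eta)$-expanding scheme has
\begin{equation}\label{eq:upper}
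R\le1+\frac{K-1}{m(2K-3)}+\frac{\eta(1+\eta)(4+\eta)}{mK}.
\end{equation}
\end{lemma}

Our main result is that such schemes exist and that no scheme improves on the leading term.

\begin{theorem}[Matching Bounds]\label{thm:sparse}
(i) Let $n\ge1$ be an integer. If $2nK\le F\le D$ and $D>mnK^{2n+2}$, then
\[
R^*(D,K,F,m)\ge1+\frac{K-1}{m(2K-3+2/n)}.
\]
(ii) If $D>11mK^2F$, then $R^*(D,K,F,m)$ is at most the right side of \eqref{eq:upper} with
\[
\eta=\frac{\log(60mK^2)}{\log\big(D/(11mK^2F)\big)}.
\]
\end{theorem}

\begin{corollary}[Exact Price]\label{cor}
Fix $K$ and $m$. If $F\to\infty$ and $F/D\to0$, then
\[
R^*(D,K,F,m)\to1+\frac{K-1}{m(2K-3)}.
\]
Moreover, $R^*=1+\frac1{2m}+O\big(\frac1{mK}\big)$ uniformly over all parameters with $2K\le F\le D/(mK)^3$.
\end{corollary}

The bounds are already close at realistic sizes. For $D=2^{64}$, $F=2^{20}$, $K=1024$ and $m=1$, they give $1.499<R^*<1.515$. By \eqref{eq:shift}, C-MinHash-$(0,\pi)$ has ratio at least $1020$ on the same class of data.

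\section{Arbitrary Data: Re-indexings from Ramanujan Graphs}\label{sec:dense}

From now on $m=1$. We first give an explicit scheme with a constant ratio on all data. Let $p<q$ be primes congruent to $1$ modulo $4$, with $p$ a square modulo $q$, and let $\iota^2=-1$ in $\Fq$. The equation $a_0^2+a_1^2+a_2^2+a_3^2=p$ has $K=p+1$ integer solutions with $a_0$ odd and positive. Identify $[D]$ with $\Fq\cup\{\infty\}$, so that $D=q+1$. Each solution gives a re-indexing
\begin{equation}\label{eq:lps}
g(x)=\frac{(a_0+\iota a_1)x+(a_2+\iota a_3)}{(-a_2+\iota a_3)x+(a_0-\iota a_1)}.
\end{equation}
\citet{LPS} proved that these maps form a symmetric generating set of $PSL_2(\Fq)$, and that the adjacency operator of the Cayley graph has norm at most $2\sqrt{K-1}$ on functions of mean zero. The scheme stores only $\pi$ and $4K$ field elements.

\begin{theorem}[Explicit Construction]\label{thm:lps}
With the re-indexings \eqref{eq:lps}, every pair has
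\[
R\le\frac{4(K-1)}K+\frac K{2(D-1)}.
\]
\end{theorem}

The proof uses the standard variance bound for sampling the neighbors of a random vertex of an expander \citep{GW97}. Here no random vertex has to be drawn, because it is absorbed into $\pi$. The next result shows that the constant cannot be improved by much, and that dense data is harder than sparse data.

\begin{theorem}[Dense Lower Bound]\label{thm:dense}
For every $K$,
\[
\liminf_{D\to\infty}R^*(D,K,D,1)\ge1+\frac{K-1}{\arcsin1}\arcsin\frac{3K-4}{K(K-1)}.
\]
The right side is at least $1+(3-4/K)/\arcsin 1$, which tends to $2.909\ldots$ as $K\to\infty$.
\end{theorem}

The proof applies hyperplane rounding \citep{GW95} to the Alon--Boppana test functions \citep{Nilli}. \citet{CGHV} round similar Gaussian vectors on graphs of large girth. We need no girth assumption.

\section{$K=D$: Uniform Superiority with One Permutation}\label{sec:latin}

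The gain of C-MinHash over MinHash is largest when $K$ is comparable to $D$, a case that Theorem~\ref{thm:no} does not cover. At $K=D$, the initial permutation can in fact be dropped.

\begin{theorem}[Uniform Superiority]\label{thm:latin}
Let $q$ and $n$ be primes with $q^{2/3}\le n\le q^{3/4}$, and let $K=D=qn$. As $q\to\infty$,
\[
R^*(D,D,D,1)\le\frac78+o(1).
\]
In particular, for large $q$, one fixed tuple has smaller variance than MinHash on every pair.
\end{theorem}

By the prime number theorem, any large dimension can be padded to this form with an $o(1)$ fraction of zeros. Like the $D$ cyclic shifts, our tuple forms a Latin square. We assemble it from small cyclic squares placed on the lines of a finite geometry, in the manner of \citet{BSP}, and relabel each small square separately.

\section{Conclusion}

When $K<\sqrt D$, no fixed way of re-using one permutation matches MinHash on all data. On sparse data, the best one loses a factor of about $3/2$, and each random bit spent on the re-indexings halves the excess. On arbitrary data, explicit M\"obius maps lose a factor of about $4$ at most, where cyclic shifts lose a factor of $K$.

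Three questions remain open. We have not determined the constant for arbitrary data between $2.909$ and $4$. We do not know where between $K=\sqrt D$ and $K=D$ uniform superiority becomes possible. Finally, the tuples in Theorems~\ref{thm:sparse}(ii) and~\ref{thm:latin} come from the probabilistic method. Unlike \eqref{eq:lps}, they save randomness but not storage, and it would be useful to have versions with short descriptions.

\newpage
\appendix
\noindent\textbf{\LARGE Appendix}

\section{Proofs of Technical Results}

\paragraph{Notations.} We call the domain of a re-indexing its \emph{inputs} and the range its \emph{outputs}. Sums over $s\ne t$ run over ordered pairs. For a tuple and a non-empty set $A$, let $\mu^A_{st}=|g_sA\cap g_tA|/|A|$. Expanding $u=(1-J)\one_I-J\one_X$ and dropping the cross terms gives
\begin{equation}\label{eq:rho}
\rho_{st}\le(1-J)\mu^I_{st}+J\mu^X_{st}.
\end{equation}
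Equality holds if no image of $I$ meets an image of $X$. If $f=D$, then all $\mu_{st}=1$, and \eqref{eq:R} becomes
\begin{equation}\label{eq:full}
R=\frac{\|\sum_kg_ku\|^2}{K\|u\|^2}.
\end{equation}
For $\emptyset\ne A\ne[D]$, let $\xi_A$ be the unit vector in the direction of $\one_A-|A|/D$. If $f<D$, put $\gamma_{st}=\ip{g_s\xi_U}{g_t\xi_U}$ and $\theta=\frac{D-f}{2D-f}\le\frac12$. Then $\mu_{st}=\frac fD+(1-\frac fD)\gamma_{st}$, which gives
\begin{equation}\label{eq:theta}
\frac1{2-\mu_{st}}=1-\theta+\frac{\theta\gamma_{st}}{2-\mu_{st}}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:cov}}

Let $y$, $y'$ and $y^*$ minimize $\pi$ on $gU$, $g'U$ and $gU\cup g'U$, respectively. A collision under $\pi\circ g$ occurs exactly when $y\in gI$. So the centered indicators are $(gu)(y)$ and $(g'u)(y')$.

The point $y^*$ is uniform on the union. If it lies in both sets, then $y=y'=y^*$. These cases contribute $\ip{gu}{g'u}/|gU\cup g'U|$ to the covariance. Given a value of $y^*$ in $gU\setminus g'U$, we have $y=y^*$, while $y'$ is uniform on $g'U$. Since $u$ sums to zero, this case contributes nothing, and neither does the symmetric one. Finally, $|g_sU\cup g_tU|=f(2-\mu_{st})$ and $\|u\|^2=fJ(1-J)$, which gives \eqref{eq:R}. \qed

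\subsection{Proof of Theorem~\ref{thm:no}}

Fix an output $y$. Let $U=[D]$ and $I=\{(g^1_k)^{-1}(y):k\in[K]\}$, so $1\le a\le K$. Every set $g^1_kI$ contains $y$. Hence, for each $j$,
\[
\Big\|\sum_kg_k^ju\Big\|^2=\sum_{s,t}|g^j_sI\cap g^j_tI|-\frac{K^2a^2}D\ge Ka+K(K-1)\one\{j=1\}-\frac{K^2a^2}D.
\]
We average over $j$ and use \eqref{eq:full} with $\|u\|^2=a-a^2/D$. This gives
\[
R-1\ge\frac{(K-1)(1/m-a^2/D)}{a-a^2/D}\ge\frac{K-1}K\Big(\frac1m-\frac{K^2}D\Big),
\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:exp}}

Let $\psi(d)=d(d-1)/(2d-3)$ for integers $d\ge2$, and let $\psi(0)=\psi(1)=0$. The function $\psi$ is non-decreasing, and $\psi(d)\le2(d-1)$ for $d\ge1$. For a set $A$, let $B_A(j,y)=\{k:y\in g^j_kA\}$. Condition \eqref{eq:left} says that
\begin{equation}\label{eq:excess}
\sum_{j,y}(|B_A(j,y)|-1)_+\le(1+\eta)|A|.
\end{equation}

\textbf{Step 1. The weight of one output.} Fix $j$, and let $\mu_{st}$ refer to $U$ and the $j$-th tuple. We claim that every $B\subseteq[K]$ of size $d\ge2$ satisfies
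\begin{equation}\label{eq:one}
\sum_{s\ne t\in B}\frac1{2-\mu_{st}}\le\Big(d-1+\eta+\frac{\eta^2}2\Big)\psi(d).
\end{equation}
Let $\phi(x)=x/(2-x)$, so that $1/(2-x)=(1+\phi(x))/2$. This function is convex on $[0,1]$ and vanishes at $0$. Put $\mu'=\mu/(1+\eta)$. Since $2-\mu'=2-\mu+\eta\mu'\le(1+\eta)(2-\mu)$, we have $\phi(\mu)\le(1+\eta)^2\phi(\mu')$.

Write $B_y=B_U(j,y)$. For $s\ne t$,
\[
\mu'_{st}=\sum_{y:|B_y|\ge2}w_y\frac{\one\{s,t\in B_y\}}{|B_y|-1},\qquad w_y=\frac{|B_y|-1}{(1+\eta)f},
\]
and these weights sum to at most $1$ by \eqref{eq:excess}. By convexity and $\phi(1/(b-1))=1/(2b-3)$,
\[
\sum_{s\ne t\in B}\phi(\mu'_{st})\le\sum_yw_y\frac{|B\cap B_y|(|B\cap B_y|-1)}{2|B_y|-3}\le\sum_yw_y\psi(|B\cap B_y|)\le\psi(d).
\]
So the left side of \eqref{eq:one} is at most $\frac12d(d-1)+\frac12(1+\eta)^2\psi(d)$. As $d(d-1)=(2d-3)\psi(d)$, this equals the right side.

\medskip
\textbf{Step 2. Summing over the outputs.} Let $A$ be $I$ or $X$, and write $d=d(j,y)=|B_A(j,y)|$. Let $Y=\{(j,y):d>1+\eta\}$. By \eqref{eq:excess}, $|Y|\le(1+\eta)|A|/\max(1,\eta)\le2F$.

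Consider the $K|Y|$ preimages that define $N(Y)$, counted with multiplicity. Exactly $\sum_Yd$ of them lie in $A$, and at least $|N(Y)|-|A|$ lie outside. Hence \eqref{eq:right} gives $\sum_Yd\le|A|+(1+\eta)|Y|$, that is,
\[
\sum_{j,y}(d-1-\eta)_+\le|A|.
\]
Also $\sum_{j,y}\psi(d)\le2(1+\eta)|A|$ by \eqref{eq:excess}. The right side of \eqref{eq:one} is at most $(d-1-\eta)_+\psi(K)+(2\eta+\eta^2/2)\psi(d)$. Therefore, with all overlaps taken in the $j$-th tuple,
\[
\sum_j\sum_{s\ne t}\frac{\mu^A_{st}}{2-\mu_{st}}
=\frac1{|A|}\sum_{j,y}\ \sum_{s\ne t\in B_A(j,y)}\frac1{2-\mu_{st}}
\le\psi(K)+\eta(1+\eta)(4+\eta).
\]
By \eqref{eq:R} and \eqref{eq:rho}, the same quantity bounds $mK(R-1)$. This is \eqref{eq:upper}. \qed

\subsection{Proof of Theorem~\ref{thm:sparse} and Corollary~\ref{cor}}

\textbf{(i) Lower bound.} For a set $Y$ of outputs, let $N_1(Y)=\bigcup_k(g^1_k)^{-1}Y$. Call two outputs adjacent if their sets $N_1$ meet. This graph has degrees less than $K^2$. A \emph{cluster} is either a connected set of $n$ outputs or a whole component with fewer than $n$ outputs. Every output lies in a cluster.

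A cluster $Y$ of the first kind has $|N_1(Y)|\le n(K-1)+1$, as one sees by adding its outputs in a connected order. One of the second kind has $|N_1(Y)|=|Y|$. In both cases the set $A=N_1(Y)$ has at most $nK$ elements, and $g^1_kA\supseteq Y$ for all $k$. So in the first tuple
\[
\mu^A_{st}\ge r:=\frac n{n(K-1)+1}\qquad\text{for all }s,t.
\]

Take any cluster $Y_1$ and put $I=N_1(Y_1)$. Let $W=\bigcup_{j,s,t}(g^j_t)^{-1}g^j_sI$ and $W'=\bigcup_kg^1_kW$. Then $I\subseteq W$ and $|W'|\le mnK^4$. At most $mnK^{2n+2}<D$ outputs lie within distance $n-1$ of $W'$. Let $Y_2$ be a cluster containing some other output. It avoids $W'$, so $X=N_1(Y_2)$ avoids $W$.

Consider the pair with supports $I$ and $I\cup X$, which has $f\le2nK$. In each tuple, no image of $I$ meets an image of $X$. Hence
\[
\rho_{st}=(1-J)\mu^I_{st}+J\mu^X_{st}\ge0,\qquad\mu_{st}=J\mu^I_{st}+(1-J)\mu^X_{st}.
\]
In the first tuple both are at least $r$. Thus $R\ge1+\frac{K-1}m\cdot\frac r{2-r}$, and $\frac r{2-r}=\frac1{2K-3+2/n}$.

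\medskip
\textbf{(ii) Upper bound.} By Lemma~\ref{lem:exp}, it suffices to find an $(F,\eta)$-expanding scheme. We use the usual union bound for random expanders \citep[see][Chapter 4]{Vadhan}. Choose all $g^j_k$ independently and uniformly, and put $Q=2emK^2$.

Fix $A$ of size $b\le2F$, and expose the $mKb$ values $g^j_k(x)$, $x\in A$, one at a time. The left side of \eqref{eq:left} counts the values that repeat an earlier value with the same $j$. Given the past, a repeat has probability at most $Kb/(D-b)\le2Kb/D$. For an integer $r\ge b$, the probability of at least $r$ repeats is therefore at most $\binom{mKb}r(2Kb/D)^r\le(Qb/D)^r$. Note that $Qb/D\le11mK^2F/D<1$. So \eqref{eq:left} fails for some set of size $b$ with probability at most
\[
(eD/b)^b(Qb/D)^{(1+\eta)b}=\big[eQ(Qb/D)^\eta\big]^b\le(2e^2/60)^b\le4^{-b}.
\]
For \eqref{eq:right}, we expose the $Kb$ preimages of a set $Y$ of size $b$. The same argument gives the bound $(emD/b)^b(Qb/(mD))^{(1+\eta)b}\le4^{-b}$. The total failure probability is at most $2/3$, so the scheme exists.

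\medskip
\textbf{The corollary.} In the stated limit, $\eta\to0$ and part (i) eventually applies to every fixed $n$. For the uniform statement, use (i) with $n=1$. If $mK\ge22$, use (ii), where $\eta\le\log(60m^2K^2)/\log(mK/11)$ is bounded. If $mK<22$, the trivial bound $R\le K$ suffices. \qed

\subsection{Proof of Theorem~\ref{thm:lps}}

For $g\in G=PSL_2(\Fq)$, let $\Phi(g)$ be the collision indicator under $\pi\circ g$, minus $J$. Let $\bar\Phi$ be its average over $G$. For each $x\in G$, the permutation $\pi\circ x$ is uniform. We take $x$ uniform in $G$ and apply the Ramanujan bound to $\Phi-\bar\Phi$ for each fixed $\pi$. This gives
\[
K^2Var[\hat J]=\E_\pi\E_x\Big(\sum_k\Phi(xg_k)\Big)^2\le K^2\,\E_\pi\bar\Phi^2+4(K-1)J(1-J).
\]
By Lemma~\ref{lem:cov}, $\E_\pi\bar\Phi^2=J(1-J)\,\E[\rho/(2-\mu)]$, where $\rho$, $\mu$ and $\gamma$ now refer to two independent uniform elements of $G$.

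The action is transitive, so $\E\rho=0$. This settles the case $f=D$. The action is also 2-transitive, so the vectors of sum zero form an absolutely irreducible representation of dimension $D-1$. Schur orthogonality gives $\E\rho^2=\E\gamma^2=1/(D-1)$. For $f<D$, \eqref{eq:theta} and the Cauchy--Schwarz inequality yield
\[
\E\frac\rho{2-\mu}\le\theta\,\E|\rho\gamma|\le\frac1{2(D-1)}.
\]
Dividing the first display by $KJ(1-J)$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:dense}}

Fix a tuple and an integer $L\ge5$, and put $c=(1-\frac4L)\frac{3K-4}{K(K-1)}$.

\textbf{Step 1. Correlated unit vectors.} Let $\Gamma$ be the group generated by $\tau_1,\dots,\tau_K$ subject only to $\tau_k^2=1$. It acts on the disjoint union of inputs and outputs, with $\tau_k$ exchanging each input $x$ and the output $g_k(x)$. For a reduced word $w$ of length $\ell\in[1,L]$, let $\varphi(w)=(LK(K-1)^{\ell-1})^{-1/2}$. Let $\varphi=0$ elsewhere. Each of these lengths contributes $1/L$ to $\sum\varphi^2=1$.

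Fix $s\ne t$ and $3\le\ell\le L-2$. Right multiplication by $\tau_s\tau_t$ changes the length by $+2$, $0$ or $-2$. This happens for fractions $\frac{K-1}K$, $\frac{K-2}{K(K-1)}$ and $\frac1{K(K-1)}$ of the words of length $\ell$, and multiplies $\varphi$ by $\frac1{K-1}$, $1$ and $K-1$, respectively. Hence $\sum_w\varphi(w)\varphi(w\tau_s\tau_t)\ge c$.

As in Herz's majorization principle, we assign to each input $x$ the unit vector
\[
b_x(z)=\Big(\sum_{w:\,wx=z}\varphi(w)^2\Big)^{1/2}.
\]
For $x'=g_t^{-1}g_s(x)=\tau_t\tau_sx$, we have $b_{x'}(z)^2=\sum_{w:\,wx=z}\varphi(w\tau_s\tau_t)^2$. The Cauchy--Schwarz inequality, applied for each $z$, gives $\ip{b_x}{b_{x'}}\ge c$. Moreover, $b_x$ is orthogonal to all but at most $C$ of these vectors, where $C=C(K,L)$ is the number of reduced words of length at most $2L$.

\medskip
\textbf{Step 2. Rounding.} Let $\zeta$ be a standard Gaussian vector and put $\varepsilon(x)=\mathrm{sign}\ip{b_x}\zeta$. Then $\E[\varepsilon(x)\varepsilon(x')]=\arcsin\ip{b_x}{b_{x'}}/\arcsin1$. The average $\bar\varepsilon$ of $\varepsilon$ thus satisfies $\E[D\bar\varepsilon^2]\le C$. With $\Lambda=1+(K-1)\arcsin c/\arcsin1$, we get
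\[
\E\Big\|\sum_kg_k(\varepsilon-\bar\varepsilon)\Big\|^2
=\sum_{s,t,x}\E\big[\varepsilon(x)\varepsilon(g_t^{-1}g_sx)\big]-K^2\E[D\bar\varepsilon^2]\ge KD\Lambda-K^2C.
\]
Fix an outcome that attains at least this value. For large $D$ the value is positive, so $\varepsilon$ is not constant. Take $U=[D]$ and $I=\{x:\varepsilon(x)=1\}$. Then $2u=\varepsilon-\bar\varepsilon$ has squared norm at most $D$, and \eqref{eq:full} gives $R\ge\Lambda-KC/D$. Let $D\to\infty$ and then $L\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:latin}}

We use the convex distance inequality of \citet{Talagrand}, extended to independent permutations by \citet{McDiarmid}; see also \citet[Corollary 1.1]{Samson}. Let $\alpha=(\alpha_\ell)$ be a finite family of independent uniform permutations, and let $\mathcal A$ be a non-empty set of outcomes. Then
\begin{equation}\label{eq:tal}
P[\mathcal A]\,P[\Delta(\alpha,\mathcal A)\ge T]\le e^{-T/16},\qquad
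\Delta(\alpha,\mathcal A)=\min_\nu\sum_{\ell,i}\nu\{\alpha':\alpha'_\ell(i)\ne\alpha_\ell(i)\}^2,
\end{equation}
where $\nu$ ranges over probability measures on $\mathcal A$.

\medskip
\textbf{Construction.} Let $\beta=n^{-1/3}$. Choose disjoint sets $H,H'\subset\Fq$ of size $n$, on each of which every non-trivial additive character has average at most $\beta$ in absolute value. For large $q$ a random choice works, by Hoeffding's inequality for sampling without replacement.

Identify the inputs with $\Fq\times H$ and the outputs with $\Fq\times H'$. A \emph{line} of slope $\lambda\in\Fq$ is a set $\{(c+\lambda h,h):h\in\Fq\}$. It contains $n$ inputs and $n$ outputs. For each line $\ell$, label its outputs $y_\ell(i)$, $i\in\mathbb Z_n$, and choose an independent uniform labeling $\alpha_\ell(i)$ of its inputs. For $s=(\lambda,d)\in\Fq\times\mathbb Z_n$, define
\[
g_s(\alpha_\ell(i))=y_\ell(i+d)\qquad\text{on every line $\ell$ of slope $\lambda$.}
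\]
An input and an output lie on exactly one common line, so exactly one $g_s$ joins them. Consequently $\sum_sg_su=0$, that is, $\sum_{s\ne t}\rho_{st}=-K$ for every pair.

For a unit vector $z$ of sum zero, let $Z$ be the matrix with rows $Z_s=g_sz$. For $r\in\{2,4\}$, put
\[
\|Z\|_{(r)}=\Big(\sum_{s,t}\ip{Z_s}{Z_t}^r\Big)^{1/(2r)}.
\]
These are norms on matrices. Indeed, $\sum_{s,t}\ip{A_s}{B_t}^r=\ip{\sum_sA_s^{\otimes r}}{\sum_tB_t^{\otimes r}}\le\|A\|_{(r)}^r\|B\|_{(r)}^r$, and the triangle inequality follows by applying Minkowski's inequality to $(A+B)(A+B)^\top$. Also $\|Z\|_{op}\le\|Z\|_{(2)}\le\|Z\|_F$.

Write $Z=M+W$ with $M=\E Z$. On each line of the slope of $s$, the row $M_s$ equals the average of $z$ over the inputs of that line. Thus $M_s$ and $W_s$ are orthogonal projections of $Z_s$ and have norm at most $1$. All estimates below are uniform in $z$.

\medskip
\textbf{Step 1. The mean is negligible.} Let $M_\lambda$ be the common row of $M$ for slope $\lambda$. Expand $z$ in characters $\chi$ of the first coordinate. The maps $z\mapsto M_\lambda$ preserve these orthogonal components. So the Gram matrix of the $M_\lambda$ is a convex combination of the Gram matrices for unit vectors $z(x,h)=\chi(x)\varphi(h)/\sqrt q$, and it suffices to bound those. The trivial character contributes zero, since $z$ sums to zero. For any other character,
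\[
M_\lambda(x,h')=\frac{\chi(x-\lambda h')}{\sqrt{qn}}\,c_\lambda,\qquad c_\lambda=\frac1{\sqrt n}\sum_{h\in H}\chi(\lambda h)\varphi(h).
\]
Parseval's identity gives $\sum|c_\lambda|^2=q/n$. By the choice of $H'$, we have $|\ip{M_\lambda}{M_{\lambda'}}|\le\beta|c_\lambda c_{\lambda'}|$ for $\lambda\ne\lambda'$.

By the choice of $H$, the $c_\lambda$ are inner products of $\varphi$ with unit vectors whose mutual inner products are at most $\beta$ in absolute value. Any $i$ of the numbers $|c_\lambda|^2$ therefore sum to at most $1+\beta i$, and the $i$-th largest is at most $1/i+\beta$. For large $q$ this gives
\[
\sum_\lambda|c_\lambda|^4\le\frac{\beta q}n+\sum_{i=1}^q\frac1i\Big(\frac1i+\beta\Big)\le\frac{\beta q}n+3.
\]
Each row $M_\lambda$ occurs $n$ times, so
\[
\|M\|_{(4)}^8\le\|M\|_{(2)}^4\le3n^2+\beta qn+\beta^2q^2=o(K).
\]

\textbf{Step 2. Second moments.} We show that
\begin{equation}\label{eq:m2}
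\E\|Z\|_{(2)}^4\le(2+o(1))K.
\end{equation}
By Step 1, it suffices to prove this for $W$. The terms with $s=t$ contribute at most $K$.

Rows with different slopes $\lambda\ne\lambda'$ are independent and centered. Within a row, entries on different lines are independent, and two lines share at most one point. Hence $\E\ip{W_s}{W_t}^2=\sum_yv_\lambda(y)v_{\lambda'}(y)$, where $v_\lambda(y)=\E W_s(y)^2$. The lines through $y$ partition the inputs, so $\sum_\lambda v_\lambda(y)\le1/n$. These terms contribute at most $n^2\cdot D/n^2=K$.

Now let $s=(\lambda,d)$ and $t=(\lambda,d')$ with $d\ne d'$. The mean of $\ip{W_s}{W_t}$ is $-\|W_s\|^2/(n-1)$, where $\|W_s\|$ does not depend on $\alpha$. Up to an additive constant, $\ip{W_s}{W_t}$ is the sum, over the lines of slope $\lambda$, of the independent variables
\[
S_\ell=\sum_iz(\alpha_\ell(i))\,z(\alpha_\ell(i+d-d')).
\]
As $n$ is prime, $S_\ell$ is the weight of a uniform Hamilton cycle on the inputs of $\ell$, with edge weights $z(x)z(x')$. One edge, two adjacent edges and two disjoint edges are present with probabilities $\frac2{n-1}$, $\frac2{(n-1)(n-2)}$ and $\frac4{(n-1)(n-2)}$. So the covariance matrix of the edge indicators has absolute row sums $O(1/n)$, and
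\[
Var[S_\ell]\le O(1/n)\sum_{x\ne x'\in\ell}z(x)^2z(x')^2.
\]
Two inputs share at most one line, so these bounds sum to $O(1/n)$ over all lines. The terms with $s\ne t$ and equal slopes thus contribute $O(q+n)=o(K)$. This proves \eqref{eq:m2}.

\medskip
\textbf{Step 3. Fourth moments.} For $z=\xi_A$ with $b=|A|\le D/2$, we show that
\begin{equation}\label{eq:m4}
\E\|Z\|_{(4)}^8\le(5/4+o(1))K.
\end{equation}

Suppose that $b\ge\log^4D$, and let $s,t$ have different slopes. The set $g_sA$ is a union of independent uniform subsets of fixed sizes, one in each line of its slope. Its indicators are negatively associated, so Hoeffding's inequality applies \citep{DR}. Conditioning on $W_t$ and treating its positive and negative entries separately, we get
\[
P\big[|\ip{W_s}{W_t}|>\tau\big]\le4e^{-\tau^2b/4}.
\]
With $\tau=1/\log D$, Step 2 bounds the total of these fourth moments by $\tau^2K+o(1)$. The other off-diagonal terms contribute $o(K)$, again by Step 2. Thus $\E\|W\|_{(4)}^8\le(1+o(1))K$, and Step 1 gives \eqref{eq:m4}.

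Suppose that $b<\log^4D$. If $s\ne t$ and $|g_sA\cap g_tA|\le1$, then $|\ip{Z_s}{Z_t}|\le1/2$; for $b=1$, note that the intersection is empty. Any other pair $s\ne t$ has $g_s(x_1)=g_t(x_1')$ and $g_s(x_2)=g_t(x_2')$ for some $x_1\ne x_2$ and $x_1'\ne x_2'$ in $A$. Here $x_1\ne x_1'$, since only one re-indexing joins a given input and output. Fix these four points.

If the slopes are equal, they are determined by $x_1$ and $x_1'$, which leaves at most $n^2$ pairs $(s,t)$. If they differ, the lines through $x_1$ and $x_1'$ must meet in an output. This leaves at most $D$ pairs of slopes, and hence at most $Dn^2$ pairs $(s,t)$. The slopes determine both common images, so each such pair succeeds with probability at most $(n(n-1))^{-2}$. The expected number of exceptional pairs is therefore at most $b^4(n^2+D/(n-1)^2)=o(K)$. So
\[
\E\|Z\|_{(4)}^8\le K+\tfrac14\big(\E\|Z\|_{(2)}^4-K\big)+o(K),
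\]
and \eqref{eq:m4} follows from \eqref{eq:m2}.

\medskip
\textbf{Step 4. One labeling for all data.} A \emph{test vector of size $b$} is either $\xi_A$ with $|A|=b\le D/2$, or $u/\|u\|$ for a pair with $f=b$ and $\min(J,1-J)\ge1/\log D$. There are at most $(3D)^b$ of them. Any two entries of such a vector differ by at most $(2\log D/b)^{1/2}$.

Fix $\delta>0$. For each test vector, consider the event $\|Z\|_{(2)}^4\le(2+\delta)K$. For each $\xi_A$, consider also the event $\|Z\|_{(4)}^8\le(5/4+\delta)K$. By Markov's inequality, each such event $\mathcal A$ has probability at least some $c(\delta)>0$ for large $q$. By \eqref{eq:tal} and a union bound, we can fix one $\alpha$ with $\Delta(\alpha,\mathcal A)\le48b\log(3D)$ for all these events.

For one such event, let $\bar Z$ be the average of $Z$ under the minimizing measure $\nu$. By convexity, $\bar Z$ obeys the norm bound that defines $\mathcal A$. Each value $\alpha_\ell(i)$ determines $n$ entries of $Z$. Hence
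\[
\|Z-\bar Z\|_F^2\le n\cdot\frac{2\log D}b\cdot48b\log(3D)=o(\sqrt K).
\]
For events of the first kind, this gives $\|Z\|_{(2)}^4\le(2+\delta+o(1))K$, and so $\|Z\|_{op}=O(K^{1/4})$. For events of the second kind, it follows that $ZZ^\top-\bar Z\bar Z^\top$ has Frobenius norm $o(\sqrt K)$. Its entries lie in $[-2,2]$, so their fourth powers sum to $o(K)$. Minkowski's inequality gives $\|Z\|_{(4)}^8\le(5/4+\delta+o(1))K$.

Sets with $|A|>D/2$ are covered because $\xi_A=-\xi_{[D]\setminus A}$. For a pair with $\min(J,1-J)<1/\log D$, write $u/\|u\|=c_1\xi_I-c_2\xi_X$, where $0\le c_1\le\sqrt{1-J}$ and $0\le c_2\le\sqrt J$. Since $c_1+c_2\le1+o(1)$, the triangle inequality extends the bound on $\|Z\|_{(2)}$ to this vector.

Now let $\delta\to0$ slowly and subtract the $K$ diagonal terms. For all pairs with $f<D$ at once,
\[
\sum_{s\ne t}\rho_{st}^2\le(1+o(1))K,\qquad\sum_{s\ne t}\gamma_{st}^2\le(1+o(1))K,\qquad\sum_{s\ne t}\gamma_{st}^4\le(\tfrac14+o(1))K.
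\]

\textbf{Step 5. The variance.} If $f=D$, then $R=0$ by \eqref{eq:full}. Otherwise, applying \eqref{eq:theta} twice gives
\[
\frac1{2-\mu_{st}}=(1-\theta)+\theta(1-\theta)\gamma_{st}+\frac{\theta^2\gamma_{st}^2}{2-\mu_{st}}.
\]
We insert this in \eqref{eq:R} and use $\sum_{s\ne t}\rho_{st}=-K$, $2-\mu_{st}\ge1$ and the Cauchy--Schwarz inequality. Since $\theta\le1/2$,
\[
R\le\theta+\theta(1-\theta)+\frac{\theta^2}2+o(1)=2\theta-\frac{\theta^2}2+o(1)\le\frac78+o(1),
\]
which proves the theorem. \qed

\end{document}
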